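# When Do Strategic Votes Reveal the Truth?

Claude

*Autonomous unpublished manuscript*

Many voting rules recover a true ranking of $m$ alternatives from a few noisy votes, provided that the votes are sincere. We ask whether recovery remains possible when each voter tries to minimize the expected Kendall tau distance between the outcome and her own ranking. We construct an anonymous, neutral, randomized rule that is strategyproof on every profile. Given $\mathrm{polylog}(m/\epsilon)$ samples from Mallows' model, it returns the true ranking with probability $1-\epsilon$, as long as the noise parameter is below a very small absolute constant. The constant does not depend on $m$, so the guarantee covers voters who are individually correct with exponentially small probability. We also show that for large $m$ no strategyproof rule, even a randomized one, is pairwise-majority consistent.

## 1. INTRODUCTION

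A voting rule can be viewed as an estimator: there is a correct ranking of the alternatives, and the votes are noisy observations of it. Caragiannis, Procaccia, and Shah [2013] proposed judging a rule by the number of votes it needs to find this ranking. They also proposed a minimal requirement, *accuracy in the limit*: the probability of success should tend to one as votes accumulate. Under Mallows' model with a fixed noise parameter, they showed that every *pairwise-majority consistent* (PM-c) rule needs only $O(\log(m/\epsilon))$ votes, which is optimal.

These guarantees assume that voters report what they observe. A reviewer or juror may instead want the published ranking to resemble her own. If misreporting helps her, the reports need not follow the noise model at all. Can a rule be accurate in the limit and also make sincerity a dominant strategy?

There are reasons to expect a negative answer. When the outcome is a single winner, Gibbard [1977] proved that every ordinally strategyproof randomized rule is a mixture of rules that consult one voter and rules that choose between two fixed alternatives. With three or more alternatives, no such mixture is accurate in the limit. When the outcome is a ranking, deterministic rules face strong impossibility results [Lederer 2026]. Returning a random voter's ranking is strategyproof, but it is only as accurate as a single vote.

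### 1.1. Our contribution

In Section 3 we show that the two requirements are compatible at low noise. There is a randomized rule that is exactly strategyproof for expected Kendall tau distance, for any number of voters and alternatives. It needs polylogarithmically many votes under Mallows' model with any parameter $\varphi\le\varphi_0$. The guarantee extends to a nonparametric family of noise models, which may differ between voters.

The constant $\varphi_0$ is extremely small, but it is independent of $m$. At a fixed $\varphi$, a typical vote makes $\Theta(m)$ errors, and a random dictator is right with probability at most $(1+\varphi)^{-(m-1)}$. The rule removes all of these errors.

The rule follows the consensus where one exists, and lets a random dictator settle the contested parts. The difficulty is that voters can influence which parts count as contested. Section 4 constructs a measure of dissent that vanishes on typical profiles, and that a voter can move only at a proportional cost to herself.

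In Section 5 we show that some restriction on the noise is necessary. For large $m$, no strategyproof rule is accurate in the limit for all noise models that order each pair correctly with probability above $1/2$. In particular, no PM-c rule is strategyproof, however it randomizes. Mallows' model with $\varphi_0<\varphi<1$ remains open.

### 1.2. Related work

Bossert and Storcken [1992] initiated the study of manipulation under the Kendall tau distance. The Kemeny rule, with suitable tie-breaking, is strategyproof for three alternatives [Athanasoglou 2016]. In general it satisfies the weaker notion of betweenness strategyproofness [Bossert and Sprumont 2014].

The closest work is by Lederer [2026], extending a conference paper with Eberl. It shows that no deterministic rule is strategyproof, anonymous, and respects unanimous pairwise comparisons when $m\ge5$ and the number of voters is even. It also shows that no deterministic PM-c rule is strategyproof when $m\ge4$ and there are enough voters. Section 5 extends the latter result to lotteries, for large $m$.

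Strategic jury theorems usually concern the equilibria of voters who all want the correct outcome [Austen-Smith and Banks 1996; Xia 2016]. Our voters want their own observations to prevail, as in truthful univariate estimation [Caragiannis et al. 2016]. For single winners, Benoît [2002] and Lederer [2025] study whether strategyproof lotteries can overrule small minorities.

We borrow several tools. Our building blocks resemble Gibbard's two kinds of rules. Offsetting a small gain from manipulation by mixing in a strictly truthful mechanism is an idea used by Nissim et al. [2012]. We also use monotone comparative statics [Topkis 1978] and randomly shifted dyadic partitions [Arora 1998].

## 2. PRELIMINARIES

There are $m\ge2$ alternatives. A profile $\pi=(\sigma_1,\ldots,\sigma_n)$ is a list of rankings. The Kendall tau distance $d(\sigma,\tau)$ counts the pairs of alternatives that $\sigma$ and $\tau$ order differently.

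### 2.1. Voting rules

A rule $f$ maps each profile to a lottery over rankings. For a lottery $X$, let $d(\sigma,X)$ be the expected distance from $\sigma$. The rule is *strategyproof* if $d(\sigma_i,f(\pi))\le d(\sigma_i,f(\pi'))$ whenever $\pi'$ differs from $\pi$ only in vote $i$. The increase in her distance is the voter's *loss*. The rule is *PM-c* if it returns $\sigma$ with certainty whenever, on every pair, a strict majority agrees with $\sigma$.

Vectors are indexed by unordered pairs, $\|\cdot\|$ is the $\ell_1$ norm, and $w(O)=\sum_{e\in O}w_e$. Products and maxima ($\vee$) of vectors are coordinatewise. For lotteries, let
$$\|X-X'\|=\sum_{\{a,b\}}\big|\Pr[a\succ_Xb]-\Pr[a\succ_{X'}b]\big|.$$
Then $|d(\sigma,X)-d(\sigma,X')|\le\|X-X'\|$ for every $\sigma$.

### 2.2. Noise models

Let $\sigma^*$ be the true ranking. Mallows' model with parameter $\varphi\in(0,1)$ has $\Pr[\sigma]\propto\varphi^{d(\sigma,\sigma^*)}$. Write $\sigma_{a\leftrightarrow b}$ for $\sigma$ with $a$ and $b$ exchanged.

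*Definition 2.1 (Steep Noise).* A noise model is *$\varphi$-steep* if $\Pr[\sigma_{a\leftrightarrow b}]\le\varphi\Pr[\sigma]$ whenever $a$ immediately precedes $b$ in $\sigma^*$ and $a\succ_\sigma b$.

Such an exchange increases the distance from $\sigma^*$ by exactly one. Hence Mallows' model with parameter at most $\varphi$ is $\varphi$-steep. So is its analogue for any swap-increasing distance in the sense of Caragiannis et al. [2013].

### 2.3. Gaps and prices

Relative to a reference ranking $\beta$, a *gap* is a pair of adjacent alternatives. A pair *spans* the gaps between its endpoints, and its *length* is the number of these gaps. The *inversions* of a vote are the pairs on which it disagrees with $\beta$. Let $\nu^\beta_e$ be the fraction of votes that invert $e$.

Let $\mathcal F$ be a nonempty family of sets of pairs, closed under union and intersection. For vectors $w,c\ge0$ and a price $t>0$, the maximizers of $w(O)-tc(O)$ over $\mathcal F$ are closed under union. Let $O_t(w,c)$ be the largest one. Comparing $O=O_t(w,c)$ with $O\cup Q$ and $O\cap Q$ gives
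$$w(Q\setminus O)\le t\,c(Q\setminus O),\qquad w(O\setminus Q)\ge t\,c(O\setminus Q)\qquad(Q\in\mathcal F).\tag{1}$$

**LEMMA 2.2.** *Let $w'\ge w\ge0$ and $0\le c'\le c$. Put $O_t=O_t(w,c)$ and $O'_t=O_t(w',c')$. Then $O_t\subseteq O'_t$, and for $0<a<b$,*
$$\int_a^b c(O'_t\setminus O_t)\,dt\le(w'-w)(O'_a)+b\|c-c'\|.$$

PROOF. By (1), adding $O_t\setminus O'_t$ to $O'_t$ does not decrease the primed objective. This proves the inclusion.

Let $g(t)\ge0$ be the difference between the two optimal values. It is piecewise linear, with derivative $c(O_t)-c'(O'_t)$. Hence $c'(O'_t)-c(O_t)$ has integral at most $g(a)\le(w'-w)(O'_a)+a\|c-c'\|$. Finally, $c(O'_t\setminus O_t)\le c'(O'_t)-c(O_t)+\|c-c'\|$. □ (Lemma 2.2)

## 3. A STRATEGYPROOF RULE THAT REVEALS THE TRUTH

**THEOREM 3.1.** *There are absolute constants $\varphi_0,c_0>0$ and an anonymous, neutral, strategyproof randomized rule with the following property. If $n\ge3$ votes are drawn independently, each from a $\varphi_0$-steep model with true ranking $\sigma^*$, then the rule returns $\sigma^*$ with probability at least $1-2m\exp(-c_0n^{1/40})$.*

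Thus the rule is accurate in the limit for these models, and $O(\log^{40}(m/\epsilon))$ votes suffice for error probability $\epsilon$.

The main ingredient is the following measure $\omega$ of dissent from a given ranking. We construct it in Section 4.

**PROPOSITION 3.2.** *There is an absolute constant $K\ge8$ such that, for every $\Theta>0$, there are $\varphi_0,c_0>0$ for which the following holds. For all $m$ and $n$, one can assign to each profile $\pi$ and ranking $\beta$, anonymously and neutrally, a lottery $H(\pi,\beta)$ and a vector $\omega(\pi,\beta)\ge0$ such that:*

*(a) For each gap of $\beta$, the sum of $(\nu^\beta_e-K\omega_e)_+$ over the pairs $e$ spanning it is at most $\Theta$.*

*(b) If $\pi'$ is obtained from $\pi$ by replacing a vote $\sigma$, then*
$$\|\omega(\pi',\beta)-\omega(\pi,\beta)\|\le K\big[d(\sigma,H(\pi',\beta))-d(\sigma,H(\pi,\beta))\big].$$

*(c) $\|H(\pi,\beta)-H(\pi,\beta')\|+\|\omega(\pi,\beta)-\omega(\pi,\beta')\|\le K\,d(\beta,\beta')$.*

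*(d) For independent $\varphi_0$-steep votes, $H(\pi,\sigma^*)=\sigma^*$ and $\omega(\pi,\sigma^*)=0$, except with probability at most $2m\exp(-c_0n^{1/40})$.*

### 3.1. The rule

Set
$$\eta=\frac1{12K},\qquad t_1=\frac1{20(K+1)},\qquad t_0=t_1e^{-K(K+1)/\eta},\qquad\Theta=t_0.$$

An *ordered partition* is a sequence of blocks of alternatives. Its *size* is $m$ minus the number of blocks. Its *disagreement* is the sum, over pairs in different blocks, of the fraction of voters who oppose its order on that pair. To *complete* it, we let a uniformly random voter order the alternatives within each block.

For $n\le2$, the rule returns a random vote. For $n\ge3$, it proceeds as follows.

1. Draw $s$ uniformly from $[1/8,1/4]$. Let $B$ be the coarsest ordered partition that minimizes disagreement plus $s$ times size. Complete $B$ to a ranking $\beta$.
2. With probability $\eta$, return a draw from $H(\pi,\beta)$.
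3. Otherwise, draw $t\in[t_0,t_1]$ with density proportional to $1/t$. Among the partitions obtained by merging consecutive blocks of $B$, take the coarsest that maximizes the $\omega(\pi,\beta)$-weight of the pairs within blocks, minus $t$ times size. Return a fresh completion of it.

**LEMMA 3.3.** *Let $\pi$ and $\pi'$ differ in at most one of $n\ge3$ votes. Some ranking $\sigma^\circ$ refines all minimizers in Step 1, for both profiles and all $s$.*

PROOF. Suppose that a minimizer places $b$ exactly $k\ge1$ blocks after $a$, and that a fraction $x$ of the voters prefer $b$ to $a$. Choose one alternative from each intermediate block. Each of these voters disagrees with the partition on $\{a,b\}$, and on a pair joining each chosen alternative to $a$ or $b$. Merging the $k+1$ blocks therefore saves at least $kx$ and costs $ks$. So $x\le1/4$.

One vote changes a fraction by at most $1/3$, so no two minimizers separate a pair in opposite directions. Now order the alternatives lexicographically by their block numbers in the finitely many minimizers. □ (Lemma 3.3)

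Take $\sigma^\circ$ as the reference ranking, and identify a partition into intervals with the set of pairs within its blocks. Let $c$ be the indicator of the gaps. Let $\mathcal F$ consist of the sets that contain every gap spanned by any of their pairs.

Each $O_t(w,c)$ is a partition into intervals, because it contains every pair whose gaps it contains. Step 1 selects $B=O_s(\nu^{\sigma^\circ},c)$. As $t<1$, Step 3 selects $O_t(\omega+c1_B,c)$. In particular, the rule is well defined, anonymous, and neutral.

### 3.2. Accuracy and strategyproofness

PROOF OF THEOREM 3.1. *Accuracy.* On the event in (d), property (a) shows that the pairs spanning any gap of $\sigma^*$ have total $\nu^{\sigma^*}$-weight at most $\Theta<1/8$. By the proof of Lemma 3.3, we may then take $\sigma^\circ=\sigma^*$. Every nonempty $O\in\mathcal F$ has $\nu^{\sigma^*}(O)\le\Theta c(O)<sc(O)$. Thus all blocks are singletons, $\beta=\sigma^*$, and both Steps 2 and 3 return $\sigma^*$.

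*Strategyproofness.* Let a voter with ranking $\sigma$ change $\pi$ into $\pi'$, where $n\ge3$. Use the same random choices for both profiles, and mark objects belonging to $\pi'$ with primes. Relative to $\sigma^\circ$, let $V,V'$ be her true and reported inversion sets, and let $\nu,\nu'$ be the inversion frequencies. Define
$$\bar B_s=O_s(\nu\vee\nu',c),\qquad\kappa=\tfrac1n\big|(V\triangle V')\cap\bar B_{1/8}\big|.$$

We first bound her influence on Step 1. Lemma 2.2 gives $B\cup B'\subseteq\bar B_s\subseteq\bar B_{1/8}$ and
$$\mathbb E\big[c(\bar B_s\setminus B)+c(\bar B_s\setminus B')\big]\le8\kappa.$$
Compare $\beta$ and $\beta'$ through the two completions of $\bar B_s$. By (1) and $s\le1/4$,
$$\mathbb E\,d(\beta,\beta')\le\mathbb E\big[\nu(\bar B_s\setminus B)+\nu'(\bar B_s\setminus B')\big]+\kappa\le3\kappa.$$

Let $\Lambda=\mathbb E[d(\sigma,H(\pi',\beta))-d(\sigma,H(\pi,\beta))]$, which is nonnegative by (b). By (c), her loss in Step 2 is at least $\Lambda-3K\kappa$.

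For Step 3, put $w=\omega(\pi,\beta)+c1_B$ and $w'=\omega(\pi',\beta')+c1_{B'}$. By (b) and (c),
$$\mathbb E\|w-w'\|\le K\Lambda+(3K+8)\kappa\le K(\Lambda+4\kappa).\tag{2}$$
Let $O,O',\bar O$ be the largest maximizers at price $t$ for $w,w',w\vee w'$. Then $O\cup O'\subseteq\bar O$.

We need a consequence of (a). Let $Q\supseteq B$ be a partition into intervals, let $Q^+\in\mathcal F$, and put $D=Q^+\setminus Q$. Every pair in $D$ spans a gap in $D$. That gap is a boundary between blocks of $B$, so the same pairs cross it in $\beta$ and in $\sigma^\circ$, with the same orientation. Therefore
$$\nu(D)\le Kw(D)+\Theta c(D).\tag{3}$$
The same statement holds with primes.

Apply (3) and its primed version to $D=\bar B_{1/8}\setminus\bar O$. With (1), this gives
$$\tfrac18c(D)\le\nu(D)+\nu'(D)\le2(Kt+\Theta)c(D)\le\tfrac1{10}c(D).$$
Hence $D$ is empty, that is, $\bar B_{1/8}\subseteq\bar O$. If both profiles were used to complete $\bar O$, her loss would be $|(V\triangle V')\cap\bar O|/n\ge\kappa$.

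It remains to compare $\bar O$ with $O$ and $O'$. Under $\pi$, the completions of $O$ and $\bar O$ differ in norm by $\nu(\bar O\setminus O)$. By (3), (1), and $\Theta\le t$, this is at most $(K+1)\,t\,c(\bar O\setminus O)$. By Lemma 2.2, its expectation over $t$ is at most
$$\frac{K+1}{\ln(t_1/t_0)}\,\|(w\vee w')-w\|=\frac\eta K\,\|(w\vee w')-w\|.$$
Add the corresponding bound for $\pi'$ and use (2). Her loss in Step 3 is at least $\kappa-\eta(\Lambda+4\kappa)\ge3\kappa/4-\eta\Lambda$. Her total loss is therefore at least
$$\eta(\Lambda-3K\kappa)+(1-\eta)\left(\tfrac34\kappa-\eta\Lambda\right)\ge0,$$
because $3K\eta=1/4$. □ (Theorem 3.1)

## 4. MEASURING DISSENT TRUTHFULLY

We now construct $H$ and $\omega$. Fix $\beta$, and identify the alternatives with their positions in it.

The lottery $H$ is an equal mixture of two lotteries. The *menu lottery* lets a random voter reorder certain intervals, at a price paid in random swaps. *Referenda* determine which intervals are on offer, and the *referendum lottery* makes it costly to manipulate them.

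### 4.1. Referenda

Let $q\le2^{-8020}$ be a constant, to be fixed below. For $k\ge2$, let $R_k$ be the largest odd integer not exceeding $\lceil(k-1)/200\rceil$. Then $R_k\ge k/401$, so $q^{R_k/2}\le k^{-10}$.

If $k>n^{1/40}$, put $r_k=R_k$. Otherwise, let $r_k$ be the least positive odd integer $r$ with $q^{r/2}\le k^{-10}$. In both cases,
$$r_k\le R_k,\qquad q^{r_k/2}\le k^{-10}.\tag{4}$$

For an interval $I$ of $k$ positions, let $T_I$ consist of the rankings at distance exactly $r_k$ from $\beta$ that reorder only a subinterval of $I$ with at most $1000r_k$ positions. A reordering is determined by the number of later alternatives that overtake each alternative. Counting these sequences gives $1\le|T_I|\le k2^{1001r_k}$.

For $\tau\in T_I$, the referendum $(I,\tau)$ *passes* if more than $q^{r_k}n$ voters are closer to $\tau$ than to $\beta$. No voter is indifferent, since $r_k$ is odd. The interval $I$ is *active* if one of its referenda passes. A voter is *dense* in $I$ if she has at least $(k-1)/200$ inversions inside $I$.

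**LEMMA 4.1.** *If an interval of $k$ positions is inactive, the fraction of voters who are dense in it is at most $\delta_k=k2^{1001r_k}q^{r_k}$.*

PROOF. Write $r=r_k$. We show that a dense voter has at least $r$ inversions in some subinterval of at most $1000r$ positions. The first $r$ adjacent swaps toward her order on that subinterval then give some $\tau\in T_I$ that she supports. A union bound finishes the proof.

If $k\le1000r$, take $I$ itself. Suppose next that she has an inversion of length at least $r$ in $I$, and take a shortest one. Every intermediate position is inverted with one of its endpoints. Its length is therefore less than $2r$, and its span contains at least $r$ inversions.

In the remaining case, cut $I$ into windows of $800r$ positions, with a random offset. Each inversion is cut with probability at most $1/800$, so some offset leaves at least $k/300$ inversions uncut. There are at most $k/(800r)+2\le k/(300r)$ windows, so one contains $r$ inversions. □ (Lemma 4.1)

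The referendum lottery selects $k\ge2$ with probability $k^{-3}$, and returns $\beta$ with the remaining probability. Given $k$, it cuts the positions into intervals of $k$ positions, with a uniform offset. For each full interval $I$, it draws $\tau\in T_I$ uniformly, and reorders $I$ as in $\tau$ if $(I,\tau)$ passes.

A passing referendum is thus implemented with a fixed probability of at least $p_k=k^{-5}2^{-1001r_k}$. The effects of different referenda on a voter's distance add up. By (4), $\delta_k\le(2^{1001}\sqrt q)^{r_k}k^{-9}$. We can therefore fix $q$, depending only on $\Theta$, so that
$$\sum_kk^3\delta_k\le\min\{1,\Theta/6\},\qquad p_k\ge28k^2\delta_k\quad\text{for all }k.\tag{5}$$

### 4.2. Menus

Choose $R$ with $2^R\ge4m$, and draw $\xi$ uniformly from $\{0,\ldots,2^R-1\}$. A *cell* of level $j$ consists of the positions $p$ with a given value of $\lfloor(p+\xi)/2^j\rfloor$. Its *halves* are the cells of level $j-1$ inside it. Any two cells are nested or disjoint.

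In this section, $\mathcal F$ consists of all unions of pair sets of active cells, where the pair set of a cell comprises all pairs inside it. This family is closed under union and intersection.

Let $\lambda_0=1/100$, and draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$. For any set $V$ of pairs, let $w_V$ be its indicator, and let $c_V$ be the indicator of the gaps outside $V$. Define
$$\Phi_V=w_V-\lambda c_V,\qquad O(V)=O_\lambda(w_V,c_V),\qquad S(V)=\Phi_V(O(V)).$$

The menu lottery selects a uniformly random voter, with inversion set $V$. It performs one of three operations on $\beta$, each with probability $1/3$:

- reorder each maximal active cell making up $O(V)$ according to her vote;
- swap each odd-numbered gap in $O(V)\setminus V$ with probability $\lambda$;
- swap each even-numbered gap in $O(V)\setminus V$ with probability $\lambda$.

The resulting inversion probabilities are $z(V)=\frac13(w_V+\lambda c_V)1_{O(V)}$. Her expected distance from the outcome is $|V|-S(V)/3$.

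Finally, let $\rho(\lambda)=2(\lambda/\lambda_0-1)$, which lies in $[0,2]$ and has mean one. Define
$$\omega(\pi,\beta)=\mathbb E\big[\rho(\lambda)\,w_V1_{O(V)}\big],$$
where the expectation is over the voter, $\xi$, and $\lambda$. Write $y(V)$ for the concatenation of $z(V)$ and $\rho\,w_V1_{O(V)}$. Then $\mathbb Ey$ records both the menu lottery and $\omega$.

**LEMMA 4.2.** *Fix $\xi$ and any collection of intervals declared active.*

*(i) For all sets $V,V'$ of pairs, $\mathbb E_\lambda\|y(V)-y(V')\|\le14|V\triangle V'|$.*

*(ii) Activating an interval of $k$ positions, none of whose referenda passes, changes $\mathbb Ey$ by at most $14k^2\delta_k$.*

PROOF. For (i), by passing through $V\cap V'$ we may assume that $V\subseteq V'$. Put $u=|V'\setminus V|$ and $D=O(V')\setminus O(V)$. By Lemma 2.2, $O(V)\subseteq O(V')$, and with (1),
$$\mathbb E_\lambda\big[(w_V+\lambda c_V)(D)\big]\le4\lambda_0\,\mathbb E_\lambda c_V(D)\le4(1+2\lambda_0)u\le5u.$$
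So $3z$ and $w1_O$ each change by at most $6u$ in expectation, and $y$ changes by at most $2u+12u$.

For (ii), call the interval $I$. If a voter is not dense in $I$, the total of $\Phi_V$ on the pairs inside $I$ is negative. She never uses $I$ as a maximal cell, so its activation does not affect her. For a dense voter, delete her inversions inside $I$, activate $I$, and restore them. By (i), the change is at most $14k^2$. Now apply Lemma 4.1. □ (Lemma 4.2)

**LEMMA 4.3.** *Let $V$ be the inversion set of a vote, and let $e\in V$ have length $\ell\in[2^i,2^{i+1})$. There is an event "$e$ is split", determined by $\xi\bmod2^{i+2}$, with the following properties.*

*(i) It has probability at least $1/12$. If $i\ge2$, it has probability at least $1/16$ conditional on any value of $\xi\bmod2^{i-2}$.*

*(ii) On this event, $e$ lies in a cell $I$ of level $i+2$ whose halves are joined by at least $\ell/6$ pairs of $V$.*

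*(iii) If this cell is active, $O(V)$ contains its pair set for every $\lambda$. For $\ell\ge128$, so does $O(U)$ for any set $U$ with at least $\ell/6-6$ pairs joining its halves.*

PROOF. Write $e=\{a,b\}$ with $a<b$. Let $N(\gamma)$ count the pairs of $V$ inside $[a,b]$ that span the gap $\{\gamma,\gamma+1\}$. For $a\le\gamma\le\gamma'<b$, each position in $(\gamma,\gamma']$ is inverted with $a$ or $b$, and $e$ spans both gaps. Thus
$$N(\gamma)+N(\gamma')\ge\gamma'-\gamma+2.$$
Consequently, $N\ge\ell/6$ throughout either the first or the last $\lceil\ell/3\rceil$ gaps spanned by $e$. Fix such a run of gaps.

Say that $e$ is split if $\gamma+1+\xi\equiv2^{i+1}\pmod{2^{i+2}}$ for some $\gamma$ in the run. The run has at least $2^i/3$ consecutive members, which gives (i). On this event, $\gamma$ separates the halves of a cell of level $i+2$ that contains $[a,b]$, which gives (ii).

A member of $\mathcal F$ that does not contain the pair set of $I$ contains no pair joining its halves. Adding that pair set gains all such inversions and costs at most $\lambda|I|\le0.08\ell$. This proves (iii). □ (Lemma 4.3)

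### 4.3. Combining the two lotteries

PROOF OF PROPOSITION 3.2. We prove (a) and (b) here. Parts (c) and (d) are proved in Appendices A and B. We take $K$ to be the largest of the absolute constants obtained.

*(a)* Let $e$ have length $\ell$. If a voter inverts $e$ and $e$ is split, then either $e\in O(V)$ for all $\lambda$, or she is dense in an inactive cell containing $e$. Distinct cells containing $e$ have distinct sizes, all larger than $\ell$. Lemmas 4.1 and 4.3 give
$$\nu^\beta_e/12\le\omega_e+\sum_{k>\ell}\delta_k.$$
At most $\ell$ pairs of length $\ell$ span a given gap. For $K\ge12$, the sum in (a) is therefore at most $6\sum_kk^2\delta_k\le\Theta$.

*(b)* First hold the active intervals fixed. Let $V,V'$ be the voter's true and reported inversion sets. Put $O'=O(V')$ and $x=|(V\triangle V')\cap O'|$. Let $L_0$ be her loss given $\xi$ and $\lambda$, and given that she is selected. Comparing coordinates in $O'$ yields
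$$3L_0\ge S(V)-\Phi_V(O')+(1-\lambda)x.$$
Here $S(V)-\Phi_V(O')\ge0$. Since $S(V\cap V')\ge\Phi_{V\cap V'}(O')$, we also have
$$S(V)+S(V')-2S(V\cap V')\le S(V)-\Phi_V(O')+(1+\lambda)x\le6L_0.\tag{6}$$

For $U\subseteq V$, let $g(\lambda)=S(V)-S(U)\ge0$. By Lemma 2.2, $w_U1_{O(U)}\le w_V1_{O(V)}$. The distance between these vectors is thus $w_V(O(V))-w_U(O(U))$, which equals $g-\lambda\dot g$ for almost every $\lambda$. As $\rho(\lambda_0)=0$, integration by parts gives
$$\mathbb E_\lambda[\rho\,(g-\lambda\dot g)]\le\mathbb E_\lambda[(2\rho+\lambda\dot\rho)\,g]\le8\,\mathbb E_\lambda g.$$
Apply this to $V\cap V'\subseteq V$ and to $V\cap V'\subseteq V'$. By (6), $\omega$ changes by at most $48L$, where $L=\mathbb EL_0/n$ is her loss in the menu lottery.

Now let the active intervals change. Let $\Delta$ be the sum of $14|I|^2\delta_{|I|}$ over the intervals $I$ whose status changes. For both profiles, declare active every interval that is active in either, and define $L$ for this common collection. By Lemma 4.2(ii), her actual loss in the menu lottery is at least $L-\Delta$, and $\omega$ changes by at most $48L+\Delta$.

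Each interval $I$ whose status changes has a referendum whose result changes. A misreport can change a result only against the voter's strict preference, and this costs her at least $p_{|I|}$ in the referendum lottery. By (5), her loss there is at least $2\Delta$. Her loss in $H$ is therefore at least $(L+\Delta)/2$, which proves (b) for $K\ge96$. □ (Proposition 3.2)

## 5. PM-C RULES ARE NOT STRATEGYPROOF

Call a noise model *competent* if it orders each pair correctly with probability greater than $1/2$. By the law of large numbers, PM-c rules are accurate in the limit for every competent model.

**THEOREM 5.1.** *For all sufficiently large $m$, no strategyproof randomized rule is accurate in the limit for all competent noise models. In particular, no strategyproof randomized rule is PM-c.*

PROOF. Suppose that such a rule exists. Name the alternatives $0,1,\ldots,M$.

*Reduction to a cube.* We construct lotteries $X_t$, for $t\in\{0,1\}^M$, with two properties.

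- If $t=1^k0^{M-k}$, then $X_t$ is the ranking $1,\ldots,k,0,k+1,\ldots,M$.
- Changing $t_j$ from $0$ to $1$ does not decrease $d(\sigma,X_t)$ for any $\sigma$ with $0\succ_\sigma j$.

Let $p_0$ be uniform with probability $1/2$, and equal to each of the rankings $0,1,\ldots,M$ and $1,\ldots,M,0$ with probability $1/4$. For a signed measure on rankings, let $\mu_j$ be the mass of $\{j\succ0\}$. Let $W$ be the space of signed measures with total mass zero and $\mu=0$. Choose $u_j$ of total mass zero whose vector $\mu$ is the $j$th unit vector.

Draw $\zeta$ uniformly from a small fixed ball around the origin of $W$. For small $\alpha>0$, run the rule on $n$ independent votes from
$$p_t=p_0+\zeta+\alpha\sum_j(t_j-\tfrac12)u_j.$$
Let $X_t$ be the limit of the resulting lottery as $n\to\infty$ and then $\alpha\to0$, along subsequences common to all $t$. The first property follows from competence and dominated convergence.

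For the second, obtain $\sigma'$ from $\sigma$ by moving $j$ to just above $0$. Moving mass $\alpha$ from $\sigma$ to $\sigma'$ cannot decrease the expected distance from $\sigma$: change the affected votes one at a time and apply strategyproofness. This move equals a flip of $t_j$ together with a shift of $\zeta$ by $O(\alpha)$ within $W$. The effect of the shift vanishes as $\alpha\to0$.

*One flip.* Put $a_k=\Pr[k\succ0]$ and $x_{kl}=\Pr[k\succ l]$ under $X_t$, and extend both to sets by summation. Let $\partial$ denote the change when $t_j$ is flipped to $1$, and put $\delta=\partial a_j$.

Let $\tau$ order the alternatives other than $0$ and $j$, and let $d_\tau$ be the expected number of disagreements with $\tau$. Insert $0,j$ consecutively anywhere in $\tau$. Put $s_k=1$ for $k$ below them and $s_k=-1$ for $k$ above them. Apply the second property to this ranking, and to its reverse with $0$ kept above $j$. This gives
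$$\Big|\sum_{k\ne j}s_k(\partial a_k-\partial x_{jk})+\partial d_\tau\Big|\le\delta.$$
Placing $0,j$ on top of $\tau$ and of its reverse shows that $|\partial d_\tau|\le\delta$ for all $\tau$. Consequently,
$$\sum_{k\ne j}|\partial a_k-\partial x_{jk}|\le2\delta,\qquad|\partial x(P,P')|\le\delta\tag{7}$$
for disjoint $P,P'\subseteq\{1,\ldots,M\}\setminus\{j\}$. The first bound follows by choosing the signs $s_k$. The second follows by comparing two orders that differ by exchanging adjacent blocks $P$ and $P'$.

Apply the second property to the ranking $0,M,\ldots,1$, starting from $t=0$. It shows that every $X_t$ has at most $M$ expected inversions among $1,\ldots,M$.

*Flipping a block.* Divide $1,\ldots,M$ into consecutive blocks $Q_1,\ldots,Q_4$ whose sizes differ by at most one. Flip the coordinates of one block $Q$, of size $b$, from $0$ to $1$ in random order. Let $T_i$ be the set of the first $i$ flipped coordinates. Let $U_i$ be the set of members of $Q$ above $0$ in a draw from the lottery at that stage.

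Given $T_i$, the last flipped coordinate is uniform in $T_i$, and the next is uniform in $Q\setminus T_i$. So the expected sum of the $\delta$'s is at most
$$1+\sum_{i=1}^{b-1}\frac b{i(b-i)}\,\mathbb E\Big[|U_i\cap T_i|-\frac ib|U_i|\Big].$$
If $U_i$ differs from the initial segment of $Q$ of the same size by $u$ exchanges, the output has at least $u^2$ inversions. Hence $\mathbb Eu\le\sqrt M$. By Hoeffding's inequality for sampling without replacement, the maximum of $|F\cap T_i|-i|F|/b$ over initial segments $F$ has expectation $O(\sqrt{M\log M})$. The displayed sum is therefore $o(M)$.

Write $\approx$ for equality up to $o(M)$. By (7), flipping $Q$ changes $x(P,P')$ by $\approx0$ for any two other blocks $P,P'$. It changes $a(P)$ and $x(Q,P)$ by approximately equal amounts.

*The contradiction.* Consider states that are constant on blocks, and write them as $t\in\{0,1\}^4$. For $g<h$, the quantity $x(Q_h,Q_g)$ depends, up to $o(M)$, only on $(t_g,t_h)$. By the first property, it is $\approx0$ unless $(t_g,t_h)=(0,1)$. Call its value in that case $I_{gh}$. Starting from the all-zero and all-one states, respectively, we obtain
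$$a(Q_g)\approx\sum_{h>g:\,t_h=1}I_{gh}\quad\text{if }t_g=0,\qquad a(Q_h)\approx\frac M4-\sum_{g<h:\,t_g=0}I_{gh}\quad\text{if }t_h=1.$$
Also, $a_l\le a_k+x_{lk}$ and the bound on inversions give $a(Q_h)\le a(Q_g)+O(1)$ for $g<h$.

Fix $h\in\{2,3,4\}$. The state in which exactly the blocks $1,\ldots,h-2$ and $h$ are flipped gives $I_{h-1,h}\ge M/8-o(M)$. The state in which only block $h$ is flipped gives $I_{1h}\ge I_{h-1,h}-o(M)$. In state $(0,1,1,1)$, therefore,
$$a(Q_1)\approx I_{12}+I_{13}+I_{14}\ge3M/8-o(M).$$
For large $M$, this contradicts $a(Q_1)\le|Q_1|$. □ (Theorem 5.1)

## 6. DISCUSSION

Our two theorems leave a gap. Theorem 3.1 covers Mallows' model only below a very small constant, while Theorem 5.1 uses competent models that are far from Mallows'. We do not know whether a strategyproof rule can be accurate in the limit for Mallows' model with every $\varphi<1$.

The rule is an existence result. We have not optimized $\varphi_0$ or the exponent $40$, and we make no claim about running time. It would be interesting to know whether the optimal $O(\log(m/\epsilon))$ votes suffice.

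Finally, the construction relies on voters minimizing expected Kendall tau distance. It also charges its prices in random swaps, which can reverse a pair on which all voters agree. Can a strategyproof rule reveal the truth without ever doing so?

## A. CHANGING THE REFERENCE RANKING

PROOF OF PROPOSITION 3.2(c). By the triangle inequality, we may assume that $\beta'$ exchanges positions $p$ and $p+1$ of $\beta$. All implied constants below are absolute.

The referenda of intervals that avoid these two positions are unchanged. For each $k$ and offset, at most two intervals of the referendum lottery contain $p$ or $p+1$, and each inverts at most $r_k\le k$ pairs. That lottery thus changes by at most $1+4\sum_kk^{-2}=O(1)$.

For the menu lottery and $\omega$, activate every interval containing $p$ or $p+1$, under both references. By Lemma 4.2(ii) and (5), this changes $\mathbb Ey$ by $O(1)$. The same intervals of positions are now active under both references.

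Fix a voter, and view her inversion sets $V,V'$ as sets of pairs of positions. They differ by exchanging the labels $p,p+1$ and toggling the pair $\{p,p+1\}$. Let $J$ be the cell of least level that contains both positions. This level equals $j$ with probability at most $2^{1-j}$, and that event is determined by $\xi\bmod2^j$.

Call a pair *incident* if it has an endpoint in $\{p,p+1\}$. Call $\xi$ *covered* if some incident pair of $V$ of length at least $2^{j+7}$ is split. Let $E$ consist of the at most six pairs inside $\{p-1,\ldots,p+2\}$. If $\xi$ is not covered, add to $E$ all incident pairs inside $J$.

The sets $V\setminus E$ and $V'\setminus E$ correspond under the label exchange and contain the same gaps. We claim that they select the same set $O$, and that their inversions in $O$ correspond. Note that for $u\notin J$, the pairs $\{p,u\}$ and $\{p+1,u\}$ lie in the same cells.

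- If $\xi$ is not covered, every remaining incident inversion has this form. The two objectives therefore agree on all of $\mathcal F$.
- If $\xi$ is covered, Lemma 4.3 supplies a cell that has $J$ inside one of its halves. It is active, and by part (iii) both maximizers contain its pair set. Every member of $\mathcal F$ containing this pair set is invariant under the exchange, so the objectives agree on these members.

This proves the claim. Indexed by pairs of alternatives, $y(V\setminus E)$ and $y(V'\setminus E)$ differ only through the random swaps at three gaps. Also, $|V'\cap E|\le|V\cap E|+1$. By Lemma 4.2(i), it remains to show that $\mathbb E_\xi|V\cap E|=O(1)$.

Let $\mathcal M$ be the set of $i$ for which $V$ has an incident pair of length in $[2^i,2^{i+1})$. There are at most $2^{i+2}$ such pairs for each $i$. Let $h(i)$ count the members of $\mathcal M$ that are at least $i$.

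Given $j$, choose at least $h(j+7)/4$ members of $\mathcal M$ that are at least $j+7$ and are spaced at least four apart. Choose an incident pair for each. Reveal the bits of $\xi$ in increasing order. With $\vartheta=(15/16)^{1/4}$, Lemma 4.3(i) gives
$$\Pr[\xi\text{ is not covered}\mid j]\le\vartheta^{h(j+7)}.$$
Pairs inside $J$ have $i<j$, and $h(j+7)\ge h(i)-(j-i)-7$. Therefore
$$\mathbb E|V\cap E|\le6+\sum_{i\in\mathcal M}\sum_{j>i}2^{i+2}\,2^{1-j}\,\vartheta^{h(i)-(j-i)-7}=O\Big(1+\sum_{i\in\mathcal M}\vartheta^{h(i)}\Big).$$
The values $h(i)$ are distinct for $i\in\mathcal M$, so the last sum is bounded. □ (Proposition 3.2(c))

## B. NO REFERENDUM PASSES UNDER STEEP NOISE

**LEMMA B.1.** *Let $\varphi\le1/4$ and $d(\tau,\sigma^*)=r\ge1$. A $\varphi$-steep vote is closer to $\tau$ than to $\sigma^*$ with probability at most $(12\sqrt\varphi)^r$.*

PROOF. Divide $\sigma^*$ into the shortest consecutive intervals that $\tau$ reorders separately. Such an interval of size $k$ contains at least $k-1$ inversions of $\tau$. The intervals of size at least two therefore cover at most $2r$ alternatives. A vote $\sigma$ that is closer to $\tau$ has $j>r/2$ inversions inside them.

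Sort each interval's alternatives within $\sigma$ by repeatedly exchanging an inverted pair that is adjacent in $\sigma^*$. This takes $j$ exchanges and gives a ranking $\hat\sigma$ with $\Pr[\sigma]\le\varphi^j\Pr[\hat\sigma]$. Given $\hat\sigma$, the vote is determined by at most $2r$ nonnegative integers that sum to $j$, so there are at most $2^{2r+j}$ possibilities. The probability is at most
$$4^r\sum_{j>r/2}(2\varphi)^j\le2\cdot4^r(2\varphi)^{r/2}\le(12\sqrt\varphi)^r.$$
□ (Lemma B.1)

PROOF OF PROPOSITION 3.2(d). Take $\varphi_0=(q^2/12)^2$, $c_0=q^2$, and $\beta=\sigma^*$. If no referendum passes, then no cell is active, so $H=\sigma^*$ and $\omega=0$.

Consider a referendum on an interval of $k$ positions. Put $r=r_k$ and $j=\lfloor q^rn\rfloor+1$. By Lemma B.1, each voter supports it with probability at most $q^{2r}$. It therefore passes with probability at most
$$\binom njq^{2rj}\le(eq^r)^j\le q^{rj/2}.$$

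If $k\le n^{1/40}$, the minimality of $r$ gives $q^r\ge q^2k^{-20}$, so $j\ge q^2\sqrt n$. Otherwise, $r\ge n^{1/40}/401$. In both cases, $rj\ge c_0n^{1/40}$. By (4) and the bound on $q$,
$$q^{rj/2}\le q^{r/8}\,q^{r/8}\,q^{rj/4}\le2^{-1001r}k^{-5/2}\exp(-c_0n^{1/40}).$$
There are at most $mk2^{1001r}$ referenda for each $k$, and $\sum_{k\ge2}k^{-3/2}<2$. A union bound completes the proof. □ (Proposition 3.2(d))
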